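\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\arsinh}{arsinh}

\title{On the Price of Fixing $\omega=1$ in the GSOR Preconditioner\\ for Double Saddle-Point Problems}
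\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized successive overrelaxation (GSOR) method for double saddle-point problems has three parameters $\omega$, $\tau$, $\theta$, and the block triangular preconditioner derived from it fixes $\omega=1$. We determine what this choice costs, in exact arithmetic and in terms of worst-case convergence rates that do not depend on the dimension. If the two coupling blocks have a common null vector, a preconditioned Krylov method attains at least half the rate of stationary GSOR, and one half is best possible. In general, suppose that $k$ GSOR steps halve every error in a natural norm, and let $\nu$ be the strength of the coupling to the third block. After retuning $\tau$ and $\theta$, the preconditioned spectrum lies in two explicit intervals, and asymptotically $O(k\log(2+\nu))$ Krylov steps per digit suffice. Diagonal examples show that no positive $\tau$ and $\theta$ improve this order. Thus stationary GSOR can be faster than GMRES with the GSOR preconditioner by an unbounded factor. We also construct systems on which GMRES terminates in $O(\log\nu)$ steps if $\omega$ is retained, but needs at least order $\nu$ steps per digit if $\omega=1$.
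\end{abstract}

\noindent\textbf{Key words.} double saddle-point systems, successive overrelaxation, block triangular preconditioners, Krylov subspace methods, lower bounds.

\smallskip
\noindent\textbf{AMS subject classifications.} 65F08, 65F10.

\section{Introduction}

This paper concerns the double saddle-point system
\begin{equation}\label{eq:system}
 \cA w:=\pmat{A&B^T&C^T\\ B&0&0\\ C&0&-D}\pmat{x\\y\\z}=b,
\end{equation}
with symmetric positive definite (SPD) blocks $A\in\R^{n\times n}$ and $D\in\R^{p\times p}$, a block $B\in\R^{m\times n}$ of rank $m$, and an arbitrary block $C\in\R^{p\times n}$. Liquid crystal models \cite{RG} and coupled Stokes--Darcy flow \cite{CMX} lead to such systems. We call the largest eigenvalue $\nu$ of $D^{-1}CA^{-1}C^T$ the \emph{coupling strength}.

Huang, Dai, Orban, and Saunders \cite{HDOS} extended the generalized successive overrelaxation (GSOR) method of Bai et al.\ \cite{BPW} to \eqref{eq:system}. Given an SPD matrix $P\in\R^{m\times m}$, their iteration is
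\begin{equation}\label{eq:gsor}
 w_{j+1}=w_j+\cM^{-1}(b-\cA w_j),\qquad
 \cM=\cM(\omega,\tau,\theta):=\pmat{\frac1\omega A&0&0\\ B&-\frac1\tau P&0\\ C&0&-\frac1\theta D}.
\end{equation}
To obtain a preconditioner $\cP$ they set $\omega=1$, which places $n$ eigenvalues of $\cP^{-1}\cA$ at $1$. Yet they also show that the stationary iteration can diverge when $\omega=\theta=1$, and their best stationary runs use $\omega<1$. We ask whether Krylov acceleration makes up for the parameter that has been given away. \emph{Can stationary GSOR be faster than GMRES preconditioned by $\cP$, however $\cP$ is tuned, and if so, by how much?}

Earlier comparisons of this kind favor the Krylov method. Freund \cite{Freund} showed that a conjugate gradient method is preferable to two block SOR schemes for least squares problems. Barlow et al.\ \cite{BNP} and James \cite{James} obtained corresponding results for equality-constrained least squares, the latter with two relaxation parameters. The same is true of GSOR when the third block of \eqref{eq:system} is absent (Remark~\ref{rem:two}). Southworth et al.\ \cite{SSR} related the convergence of block triangular preconditioning with an exact leading block to that of the preconditioned Schur complement. For \eqref{eq:system} itself, block preconditioners and their spectra are studied in \cite{BB,BeBe,HDOS,MSA}. In particular, \cite{HDOS} encloses the spectrum of $\cP^{-1}\cA$ in a single interval, whose endpoints have ratio at least $1+\nu$. We know of no theorem that compares $\cP$ with the three-parameter iteration.

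We prove the following statements. In each of them the arithmetic is exact, the competing methods use the same $P$, and rates refer to the worst initial error.
\begin{enumerate}
\item Suppose that $B$ and $C$ have a common null vector, as they do when $n>m+p$. If GSOR has convergence factor $\rho<1$, then a Krylov method with $\cP$ has convergence factor at most $\sqrt\rho$ (Theorem~\ref{thm:one}). The square root cannot be improved (Theorem~\ref{thm:half}).
\item For any system, suppose that $k$ GSOR steps halve every error in the norm \eqref{eq:norm}. Then a Krylov method with a suitably tuned $\cP$ needs asymptotically $O(k\log(2+\nu))$ steps per digit (Theorem~\ref{thm:two}). For all $k\ge52$ and $\nu\ge2$, there are systems on which this order is necessary for every positive choice of the parameters in $\cP$ (Theorem~\ref{thm:log}).
\item The loss can be much larger if $\cM$ is itself used as a preconditioner. For every $\nu\ge2$ there are systems on which GMRES with $\cM$ terminates in $O(\log\nu)$ steps, while no Krylov method with $\cP$ has a convergence factor below $\nu/(\nu+2)$ (Theorem~\ref{thm:exp}).
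\end{enumerate}
Because GMRES terminates on every fixed system, the order of the systems in the lower bounds grows with the number of steps. The constants in all bounds are independent of that order.

Section~\ref{sec:method} puts the iteration and the preconditioner in a common normal form. Section~\ref{sec:upper} contains the upper bounds, and section~\ref{sec:lower} the lower bounds. Section~\ref{sec:con} concludes.

\subsection*{Notation}
We write $\spec(S)$, $\rho(S)$, and $\cond(S)$ for the spectrum, spectral radius, and spectral condition number of $S$. For symmetric matrices, $S\preceq S'$ means that $S'-S$ is positive semidefinite. The set $\Pi_d$ consists of the real polynomials $\psi$ of degree at most $d$ with $\psi(0)=1$. Logarithms without a base are natural.

\section{The GSOR method and its preconditioner}\label{sec:method}

Throughout, the blocks are as in \eqref{eq:system}, $P$ is SPD, and
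\[
 0<\omega<2,\qquad \tau>0,\qquad 0<\theta<2 .
\]
This range contains the convergence region obtained in \cite{HDOS}. The GSOR iteration matrix is $\cT=I-\cM^{-1}\cA$. The preconditioner has its own parameters:
\[
 \cP=\cP(\tau',\theta'):=\cM(1,\tau',\theta'),\qquad \tau',\theta'>0 .
\]
By a \emph{Krylov method with $\cP$} we mean any method whose error after $d$ steps is
\[
 e_d=\psi(\cG)e_0,\qquad \cG:=\cP^{-1}\cA,\qquad \psi\in\Pi_d ,
\]
where $\psi$ may depend on all the data. Left and right preconditioned GMRES, with or without restarts, are examples. Full GMRES minimizes a residual norm over $\Pi_d$, so it inherits our upper bounds up to a factor that accounts for the change of norm.

We measure errors in the norm given by the diagonal blocks of $\cM$:
\begin{equation}\label{eq:norm}
 \|w\|^2=w^T\cW w,\qquad \cW=\diag\bigl(\tfrac1\omega A,\ \tfrac1\tau P,\ \tfrac1\theta D\bigr).
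\end{equation}
We replace $w$ by $\cW^{1/2}w$, multiply $\cA$, $\cM$, $\cP$ on both sides by $\cW^{-1/2}$, and keep the same symbols. Then \eqref{eq:norm} becomes the Euclidean norm, and
\begin{equation}\label{eq:normal}
 \cA=\pmat{\omega I&E^T\\ E&-\Theta},\qquad
 \cM=\pmat{I&0\\ E&-I},\qquad
 \cP=\pmat{\omega I&0\\ E&-\Lambda},
\end{equation}
where
\[
 E=\pmat{E_1\\E_2}=\pmat{\sqrt{\omega\tau}\,P^{-1/2}BA^{-1/2}\\ \sqrt{\omega\theta}\,D^{-1/2}CA^{-1/2}},\qquad
 \Theta=\pmat{0&0\\0&\theta I_p},\qquad
 \Lambda=\pmat{\frac{\tau}{\tau'}I_m&0\\0&\frac{\theta}{\theta'}I_p}.
\]
Note that $\|E_2\|^2=\omega\theta\nu$. With $u=(y,z)$, one GSOR step maps an error $(x,u)$ to
\begin{equation}\label{eq:step}
 x^+=(1-\omega)x-E^Tu,\qquad u^+=(I-\Theta)u+Ex^+ .
\end{equation}
As observed in \cite{HDOS}, the preconditioned matrix is block triangular:
\begin{equation}\label{eq:G}
 \cG=\pmat{I&\omega^{-1}E^T\\0&\Lambda^{-1}K},\qquad K:=\Theta+\omega^{-1}EE^T .
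\end{equation}
The Schur complement $K$ is SPD because $E_1$ has full row rank.

The first block column of $I-\cG$ is zero. If $\psi(t)=(1-t)\chi(t)$, it follows that $\psi(\cG)=(I-\cG)\diag\bigl(0,\chi(\Lambda^{-1}K)\bigr)$. Since $\Lambda^{-1}K$ is similar to the symmetric matrix $\Lambda^{-1/2}K\Lambda^{-1/2}$, we obtain
\begin{equation}\label{eq:reduce}
 \|\psi(\cG)\|\le\|I-\cG\|\,\cond(\Lambda)^{1/2}\max_{t\in\spec(\Lambda^{-1}K)}|\chi(t)| .
\end{equation}

\begin{remark}\label{rem:two}
Let $p=0$, so that $K=\omega^{-1}EE^T$, and let the starting point satisfy the first block equation, so that its error has $x_0=-\omega^{-1}E^Tu_0$. Induction on \eqref{eq:step} gives $u_d=\psi(K)u_0$ with $\psi\in\Pi_d$, for every $\omega$. Hence conjugate gradients on $K$ is at least as accurate as GSOR in the $K$-norm at every step. This is an argument of the kind used in \cite{Freund}. It fails for $p>0$, because \eqref{eq:step} then applies $\Theta$ and $EE^T$ separately.
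\end{remark}

\section{Convergence analysis for the GSOR preconditioner}\label{sec:upper}

We need two lemmas. The first is the classical Chebyshev estimate.

\begin{lemma}[see \cite{Axelsson}]\label{lem:cheb}
Let $0<t_1<t_2$ and $q=(\sqrt{t_2}-\sqrt{t_1})/(\sqrt{t_2}+\sqrt{t_1})$. Then
\[
 q^d\le\min_{\psi\in\Pi_d}\ \max_{t_1\le t\le t_2}|\psi(t)|\le2q^d .
\]
The minimizer has all its zeros in $[t_1,t_2]$, so its values on $[0,t_1]$ lie in $[0,1]$.
\end{lemma}

The second turns fast convergence of GSOR into a bound on $\cA^{-1}$. Its proof starts with an energy identity of the type that underlies the Ostrowski--Reich theorem \cite{Young}.

\begin{lemma}\label{lem:energy}
If $\|\cT^k\|\le\frac12$, then the matrices in \eqref{eq:normal} satisfy $\|E\|\le2$ and $\|\cA^{-1}\|<6k$.
\end{lemma}

\begin{proof}
Change the sign of the second block row of $\cA$ and $\cM$, and call the results $\hA$ and $\hM$. Then $\cT=I-\hM^{-1}\hA$, the symmetric part of $\hA$ is $\diag(\omega I,\Theta)\succeq0$, and
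\[
 \cH:=2\hM-\hA=\pmat{(2-\omega)I&-E^T\\-E&2I-\Theta}
\]
is symmetric. For $w^+=\cT w$ we have $\cH(w^+-w)=-\hA(w^++w)$. Multiplying by $(w^++w)^T$ shows that the form $w^T\cH w$ does not increase along the iteration. The iterates tend to zero, so
\[
 0\preceq\cH\preceq\pmat{2I&-E^T\\-E&2I}=\hM+\hM^T .
\]
This gives $\|E\|\le2$. It also shows that $\hM^{-1}\cH\hM^{-T}$ and $\hM^{-T}\cH\hM^{-1}$ are both bounded above by
\[
 \hM^{-1}+\hM^{-T}=\pmat{2I&E^T\\E&2I}\preceq4I .
\]
Therefore $\|\hM^{-1}\cH^{1/2}\|\le2$ and, because the form does not increase, $\|\cH^{1/2}\cT^j\hM^{-1}\|\le2$ for all $j\ge0$. Using $I+\cT=\hM^{-1}\cH$ and $(I-\cT)\hA^{-1}=\hM^{-1}$, we find
\[
 (I-\cT^{2k})\hA^{-1}=\sum_{j=0}^{k-1}(I+\cT)\cT^{2j}(I-\cT)\hA^{-1}
 =\sum_{j=0}^{k-1}\hM^{-1}\cH\,\cT^{2j}\hM^{-1}.
\]
Each term has norm at most $4$, and $\|\cT^{2k}\|\le\frac14$. Hence $\|\cA^{-1}\|=\|\hA^{-1}\|\le16k/3$.
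\end{proof}

Our first comparison leaves $\tau$ and $\theta$ unchanged.

\begin{theorem}\label{thm:one}
Assume that $\rho(\cT)<1$. Let $r=\max\{\rho(\cT),\sqrt{|1-\omega|}\}$ and $\cP=\cP(\tau,\theta)$. Then
\begin{equation}\label{eq:oneint}
 \spec(K)\subset\left[\frac{(1-r)^2}{\omega},\ \frac{(1+r)^2}{\omega}\right],
\end{equation}
and for every $d\ge1$ some $\psi\in\Pi_d$ satisfies $\|\psi(\cG)\|\le12\,\omega^{-1}r^{d-1}$. If $B$ and $C$ have a common nonzero null vector, then $r\le\sqrt{\rho(\cT)}$.
\end{theorem}

\begin{proof}
Let $\Gamma=(1-\omega)(I-\Theta)$. For real $\lambda$, consider the symmetric matrix
\[
 Q(\lambda):=(\lambda-1+\omega)\bigl((\lambda-1)I+\Theta\bigr)+\lambda EE^T
 =(\lambda-1)(\lambda I-\Gamma)+\lambda\omega K .
\]
Suppose that $|\lambda|>r$ and $Q(\lambda)u=0$. Since $r\ge|1-\omega|$, we may set $x=-E^Tu/(\lambda-1+\omega)$. Then \eqref{eq:step} gives $\cT(x,u)=\lambda(x,u)$, and so $u=0$. Thus $Q(\lambda)$ is nonsingular for $|\lambda|>r$. It is positive definite for large $|\lambda|$, and hence for all real $\lambda$ with $|\lambda|>r$.

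Take $r<s<1$. Then $\Gamma\preceq|1-\omega|I\preceq s^2I$, and the definiteness of $Q(s)$ and $Q(-s)$ yields
\[
 s(1-s)^2I\preceq(1-s)(sI-\Gamma)\preceq s\omega K\preceq(1+s)(sI+\Gamma)\preceq s(1+s)^2I .
\]
Dividing by $s\omega$ and letting $s\to r$ proves \eqref{eq:oneint}.

In particular $EE^T\preceq\omega K\preceq4I$, so $\|I-\cG\|\le\|E\|/\omega+\|I-K\|\le6/\omega$. Here $\Lambda=I$, and the interval \eqref{eq:oneint} has $q=r$ in Lemma~\ref{lem:cheb}. The bound on $\psi(\cG)$ now follows from \eqref{eq:reduce}. (If $r=0$, then $K=I$ and we take $\psi(t)=(1-t)^d$.)

Finally, if $Ex=0$ and $x\ne0$, then $(x,0)$ is an eigenvector of $\cT$ for the eigenvalue $1-\omega$. Hence $|1-\omega|\le\rho(\cT)$ and $r\le\sqrt{\rho(\cT)}$.
\end{proof}

\begin{remark}
Both test problems of \cite{HDOS} have $n>m+p$, so fixing $\omega=1$ costs at most a factor of two in the rate there. It costs nothing whenever $\rho(\cT)\ge\sqrt{|1-\omega|}$.
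\end{remark}

Without a common null vector, GSOR can converge quickly although $\omega$ is tiny, and then Theorem~\ref{thm:one} says little. We show that in this situation the preconditioned spectrum has a gap.

\begin{theorem}\label{thm:two}
Assume that $\|\cT^k\|\le\frac12$ in the norm \eqref{eq:norm}. Let $\cP=\cP(\tau',\theta')$, where
\[
 (\tau',\theta')=
 \begin{cases}
  \bigl(6k\tau,\ 6k\theta/(1+6k\theta)\bigr)&\text{if }12k\omega(1+\nu)\ge1,\\[2pt]
  \bigl(72k^2\omega(1+\nu)\tau,\ 1\bigr)&\text{otherwise}.
 \end{cases}
\]
Then there is a number $\gamma\in[1,1+2\nu]$ such that
\begin{equation}\label{eq:twoint}
 \spec(\cP^{-1}\cA)\subset\bigl[\tfrac12,1\bigr]\cup\bigl[\gamma,(17k)^2\gamma\bigr].
\end{equation}
Moreover, for every $d\ge1$ some $\psi\in\Pi_d$ satisfies
\begin{equation}\label{eq:upper}
 \|\psi(\cG)\|\le c\,\exp\left(-\frac{d}{70\,k\log(2+\nu)}\right),
\end{equation}
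where $c$ depends only on $\omega$, $\theta$, $k$, and $\nu$.
\end{theorem}

\begin{proof}
Put $\delta=1/(6k)$ and $g=\delta/\omega$. By Lemma~\ref{lem:energy}, the symmetric matrix $\cA$ has no eigenvalue in $[-\delta,\delta]$. The trailing block of $\cA^{-1}$ is $-K^{-1}$, so
\begin{equation}\label{eq:Klow}
 K\succeq\delta I .
\end{equation}
Also, $\cA-\delta I$ has the same inertia as $\cA$, namely $n$ positive and $m+p$ negative eigenvalues. Its trailing block $-(\Theta+\delta I)$ is negative definite of order $m+p$. The Schur complement of that block must therefore be positive definite, and so
\begin{equation}\label{eq:gap}
 E^T(\Theta+\delta I)^{-1}E\succeq(\delta-\omega)I .
\end{equation}

We will verify, for suitable $\alpha_1$ and $\alpha_2$, that
\begin{equation}\label{eq:conds}
 \Theta\preceq\Lambda\preceq2K,\qquad
 \alpha_1I\preceq\omega^{-1}E^T\Lambda^{-1}E\preceq\alpha_2I .
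\end{equation}
Given \eqref{eq:conds}, the matrix $\Lambda^{-1/2}K\Lambda^{-1/2}\succeq\frac12I$ is the sum of $\Lambda^{-1/2}\Theta\Lambda^{-1/2}$, with eigenvalues in $[0,1]$, and $\omega^{-1}\Lambda^{-1/2}EE^T\Lambda^{-1/2}$, with eigenvalues in $\{0\}\cup[\alpha_1,\alpha_2]$. Weyl's inequalities then give
\begin{equation}\label{eq:weyl}
 \spec(\Lambda^{-1}K)\subset\bigl[\tfrac12,1\bigr]\cup[\gamma,\alpha_2+1],\qquad \gamma:=\max\{1,\alpha_1\}.
\end{equation}

Case I: $g\le2(1+\nu)$. This is the first case of the statement, and $\Lambda=\Theta+\delta I$. From $K\succeq\Theta$ and \eqref{eq:Klow} we get $\Lambda\preceq2K$. By \eqref{eq:gap} and $\|E\|\le2$, we may take $\alpha_1=g-1$ and $\alpha_2=4/(\omega\delta)=144k^2g$. Then $g/2\le\gamma\le1+2\nu$, and $\alpha_2+1\le289k^2\gamma$.

Case II: $g>2(1+\nu)$. Now $\Lambda=\diag(aI,\theta I)$ with $a=\delta^2/(2\omega(1+\nu))$. Since $\|E_2\|^2/(\theta+\delta)\le\omega\nu$, inequality \eqref{eq:gap} implies
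\[
 E_1^TE_1\succeq\delta\bigl(\delta-\omega(1+\nu)\bigr)I\succeq\tfrac12\delta^2I .
\]
As $E_1$ also has full row rank, it is square, and $E_1E_1^T\succeq\frac12\delta^2I$. For $u=(y,z)$, the triangle and Cauchy--Schwarz inequalities give
\[
 \tfrac12\delta^2\|y\|^2\le\|E_1^Ty\|^2
 \le\bigl(\|E^Tu\|+\sqrt{\omega\theta\nu}\,\|z\|\bigr)^2\le\omega(1+\nu)\,u^TKu .
\]
Thus $u^TKu\ge a\|y\|^2$. Together with $u^TKu\ge\theta\|z\|^2$, this proves $\Lambda\preceq2K$. From
\[
 \omega^{-1}E^T\Lambda^{-1}E=\frac{2(1+\nu)}{\delta^2}E_1^TE_1+\frac1{\omega\theta}E_2^TE_2
\]
we may take $\alpha_1=1+\nu$ and $\alpha_2=288k^2(1+\nu)+\nu$. Then $\gamma=1+\nu$, and again $\alpha_2+1\le289k^2\gamma$.

In both cases \eqref{eq:twoint} follows from \eqref{eq:G} and \eqref{eq:weyl}.

To prove \eqref{eq:upper} we use a product of polynomials, as is customary for separated clusters \cite{Axelsson}. We include a Fej\'er factor to avoid a term $\log k$. Let $N=17k$ and define
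\[
 F(t)=\left(\frac{\sin N\phi}{N\sin\phi}\right)^2,\qquad t=N^2\gamma\sin^2\phi .
\]
Then $F\in\Pi_{N-1}$ and $0\le F(t)\le\min\{1,\gamma/t\}$ on $(0,N^2\gamma]$. Let $V$ be the minimizer in Lemma~\ref{lem:cheb} for $[\gamma,N^2\gamma]$, of degree $\ell=\lceil\frac N2\log(8\gamma)\rceil$. On that interval, $|V|\le2e^{-2\ell/N}\le1/(4\gamma)$. Set
\[
 \chi(t)=\bigl(1-\tfrac43t\bigr)F(t)V(t).
\]
On $[\frac12,1]$ we have $|\chi|\le\frac13$. On $[\gamma,N^2\gamma]$ we have $|\chi(t)|\le\frac{4t}3\cdot\frac\gamma t\cdot\frac1{4\gamma}=\frac13$. Because $8\gamma\le(2+\nu)^5$ and $18\le26\log2$, the degree of $\chi$ is
\[
 N+\ell\le18k+\tfrac{85}2k\log(2+\nu)\le70k\log(2+\nu).
\]
Take $\psi(t)=(1-t)\chi(t)^j$ with $j=\lfloor(d-1)/(N+\ell)\rfloor\ge d/(N+\ell)-1$. Then \eqref{eq:reduce} gives \eqref{eq:upper} with the constant $3\|I-\cG\|\cond(\Lambda)^{1/2}$. Since $\|E\|\le2$, this constant is bounded in terms of $\omega$, $\theta$, $k$, and $\nu$.
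\end{proof}

\begin{remark}
The logarithm in \eqref{eq:upper} comes from the size $\gamma$ of the gap. The proof shows that $\gamma\le\max\{1,1/(6k\omega)\}$. A large loss is therefore possible only if $\omega$ is much smaller than $1/k$, that is, if GSOR converges much faster than $(1-\omega)^j$.
\end{remark}

\section{Lower bounds for the GSOR preconditioner}\label{sec:lower}

All examples in this section have
\begin{equation}\label{eq:examples}
 A=\omega I,\qquad P=I,\qquad D=I,\qquad \tau=\theta=1 .
\end{equation}
Thus $\cW=I$, $E_1=B$, $E_2=C$, and $\Lambda^{-1}=\diag(\tau'I,\theta'I)$.

We want one system and one initial error that are difficult for all $\tau'$ and $\theta'$ at once. A \emph{family of order $s$ and degree $\ell$} is a set of systems of order $s$ that satisfy \eqref{eq:examples} with a common $\omega$, in which the entries of $B(\phi)$ and $C(\phi)$ are trigonometric polynomials of degree at most $\ell$ in $\phi\in\R$. To a family we associate the compact sets
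\[
 \Sigma(\tau',\theta')=\bigcup_\phi\spec\bigl(\Lambda^{-1}K(\phi)\bigr).
\]
After reordering, a direct sum of members of a family has the form \eqref{eq:system}, and its matrices $\cT$ and $\cG$ are the corresponding direct sums.

\begin{lemma}\label{lem:sample}
Given a family of order $s$ and degree $\ell$ and an integer $d\ge1$, there are a finite direct sum of its members and a vector $e_0\ne0$ such that, for all $\tau',\theta'>0$ and $\psi\in\Pi_d$,
\[
 \|\psi(\cG)e_0\|\ge\frac{\|e_0\|}{\sqrt{s(4\ell d+1)}}\ \max_{t\in\Sigma(\tau',\theta')}|\psi(t)| .
\]
\end{lemma}

\begin{proof}
Let $N=4\ell d+1$ and $\phi_j=2\pi j/N$ for $j=1,\dots,N$. A trigonometric polynomial $f$ of degree at most $2\ell d$ has $N$ Fourier coefficients $\hat f_i$. The Cauchy--Schwarz inequality and the discrete Parseval identity give
\[
 |f(\phi)|^2\le N\sum_i|\hat f_i|^2=\sum_j|f(\phi_j)|^2 .
\]
By \eqref{eq:G}, this applies to every entry of $\psi(\cG(\phi))$. Take $s$ copies of the member at each $\phi_j$, and let $e_0$ equal the $i$th coordinate vector on the $i$th copy. Then $\|e_0\|^2=sN$ and, with $\|\cdot\|_F$ the Frobenius norm,
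\[
 \|\psi(\cG)e_0\|^2=\sum_j\|\psi(\cG(\phi_j))\|_F^2\ge\|\psi(\cG(\phi))\|_F^2\ge|\psi(t)|^2
\]
for every $\phi$ and every eigenvalue $t$ of $\cG(\phi)$.
\end{proof}

The norms of $\cA$ and $\cA^{-1}$ are bounded over a family. The lower bounds below therefore hold for residuals as well, up to a factor that does not depend on $d$.

\subsection{Saddle-point systems with diagonal blocks}

We use the potential-theoretic approach to polynomial iterations \cite{DTT}. The next lemma is a form of Bernstein's inequality and the two-constants theorem.

\begin{lemma}\label{lem:green}
Let $\psi$ be a polynomial of degree at most $d$ with $|\psi|\le1$ on $[t_1,t_2]$, where $0<t_1<t_2$. Put $\Phi(R)=\log\max\{1,\max_{|\zeta|\le R}|\psi(\zeta)|\}$. Then, for $R>t_2$,
\[
 \Phi(t_1)\le2d\,\arsinh\sqrt{\frac{2t_1}{t_2-t_1}},\qquad
 \Phi(t_1)\le\Phi(R)\,\frac{\arsinh\sqrt{2t_1/(t_2-t_1)}}{\arsinh\sqrt{(R-t_2)/(t_2-t_1)}} .
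\]
\end{lemma}

\begin{proof}
The Green function $G$ of the complement of $[t_1,t_2]$, with pole at infinity, is given by $\cosh G(\zeta)=(|\zeta-t_1|+|\zeta-t_2|)/(t_2-t_1)$. By the maximum principle, $\log|\psi|\le dG$ in the whole plane, and $\log|\psi|\le\Phi(R)\,G/\min_{|\zeta|=R}G$ in the disk of radius $R$. The triangle inequality gives $\sinh^2(G/2)\le2t_1/(t_2-t_1)$ for $|\zeta|\le t_1$, and $\sinh^2(G/2)\ge(R-t_2)/(t_2-t_1)$ for $|\zeta|=R$. Both estimates follow.
\end{proof}

\begin{theorem}\label{thm:log}
Let $\nu\ge2$, and let $k\ge52$ and $d\ge1$ be integers. There are a system with coupling strength $\nu$, a matrix $P$, GSOR parameters, and an initial error $e_0\ne0$ such that $\|\cT^k\|\le\frac12$, while every Krylov method with $\cP(\tau',\theta')$, for any $\tau',\theta'>0$, has
\[
 \|e_d\|\ge\frac1{5\sqrt d}\exp\left(-\frac{819\,d}{k\log(2+\nu)}\right)\|e_0\| .
\]
\end{theorem}

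\begin{proof}
Let $h=13/k\le\frac14$ and $\omega=h/(1+\nu)$. Consider the family of order $5$ and degree $1$ with
\[
 B=\pmat{\xi_1&0},\qquad C=\sqrt{\omega\nu}\,\pmat{1&0\\0&\xi_2},
\]
where $\xi_1$ and $\xi_2$ are affine functions of $\cos\phi$ with ranges $[h,1]$ and $[\frac12,1]$. Every member has coupling strength $\nu$.

First, we bound $\cT^k$. After one step the error satisfies $z=Cx$. From then on, each step multiplies $x_2$ by $1-\omega(1+\nu\xi_2^2)\in[0,1-h/4]$, and
\[
 x_1^+=(1-h)x_1-\xi_1y,\qquad y^+=y+\xi_1x_1^+ .
\]
This planar map has determinant $1-h$. It therefore multiplies the quadratic form
\[
 \frac{x_1y^+-yx_1^+}{\xi_1}=(1-h)x_1^2+\Bigl(\frac h{\xi_1}-\xi_1\Bigr)x_1y+y^2
\]
by $1-h$. Since $|h/\xi_1-\xi_1|\le1-h$, the form lies between $\frac38(x_1^2+y^2)$ and $\frac32(x_1^2+y^2)$. Together with $\|C\|^2\le\frac14$, this gives $\|\cT^jw\|\le\sqrt5\,e^{-hj/4}\|w\|$ whenever $z=Cx$. By \eqref{eq:step} and $\|E\|^2\le\frac54$, we also have $\|\cT\|\le(1+\|E\|)^2<4.5$. As $h(k-1)\ge12.75$, we conclude that
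\[
 \|\cT^k\|\le11\,e^{-h(k-1)/4}<\tfrac12 .
\]

Next, we describe the spectra. Fix $\tau',\theta'>0$, put $\eta=1/(1+\nu)\le\frac13$, and let $\Sigma$ be the set $\Sigma(\tau',\theta')$ divided by $\theta'(1+\nu)$. The variable $z_2$ contributes the points $\eta(1+\nu\xi_2^2)$, which cover $[\frac12,1]$. The pair $(y,z_1)$ contributes the roots $t_-(\mu)<t_+(\mu)$ of
\begin{equation}\label{eq:quad}
 t^2-(1+\mu)t+\eta\mu=0,\qquad \mu=\frac{\tau'\xi_1^2}{\theta'h}.
\end{equation}
Here $\mu$ ranges over an interval $[\mu_1,\mu_2]$ with $\mu_1=h^2\mu_2$. The quadratic is negative at $t=\eta$, $t=1$, and $t=\mu$, so
\[
 0<t_-<\eta,\qquad \max\{1,\mu\}<t_+<1+\mu .
\]
With $t_1=t_-(\mu_1)$ and $t_2=t_-(\mu_2)$, it follows that
\begin{equation}\label{eq:three}
 \Sigma\supset[t_1,t_2]\cup\bigl[\tfrac12,1\bigr]\cup[1+\mu_1,\mu_2],
\end{equation}
where the last interval may be empty. From \eqref{eq:quad} and $t_-t_+=\eta\mu$ we obtain $\eta-t_-=\eta(1-t_-)/t_+$, and
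\[
 \frac{dt_-}{d\mu}=\frac{\eta-t_-}{t_+-t_-}\ge\frac{2\eta}{3(1+\mu)^2}.
\]
Integrating, and using $\mu_2-\mu_1\ge\frac{15}{16}\mu_2$ and $t_+\ge(1+\mu)/2$, we get
\[
 t_2-t_1\ge\frac{5\eta\mu_2}{8(1+\mu_1)(1+\mu_2)},\qquad t_1\le\frac{2\eta\mu_1}{1+\mu_1}.
\]
These bounds and $0<t_1<t_2<\eta$ imply
\begin{equation}\label{eq:X}
 \sqrt{\frac{2t_1}{t_2-t_1}}\le X:=3h\sqrt{1+\mu_2},\qquad
 \frac{\frac12-t_2}{t_2-t_1}\ge\frac{1+\nu}6 .
\end{equation}

Now let $\psi$ have degree at most $d$ and satisfy $|\psi|\le1$ on $\Sigma$. We claim that
\begin{equation}\label{eq:claim}
 \Phi(\tfrac12)\arsinh X\le21\,dh .
\end{equation}
We apply Lemma~\ref{lem:green} to intervals contained in \eqref{eq:three}, and use $\arsinh\sqrt2<1.15$ and $\arsinh x\le x$ for $x\ge0$.

Case I: $\mu_2\le8$. The interval $[\frac12,1]$ gives $\Phi(\frac12)\le2.3\,d$, and $X\le9h$.

Case II: $\mu_2>8$ and $\mu_1\le1$. The interval $[2,\mu_2]$ gives $\Phi(\frac12)\le\Phi(2)\le4d/\sqrt{\mu_2-2}$. The left side of \eqref{eq:claim} is thus at most $12dh\sqrt{(1+\mu_2)/(\mu_2-2)}\le15dh$.

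Case III: $\mu_1>1$. The interval $[2\mu_1,\mu_2]$ gives $\Phi(2\mu_1)\le4dh/\sqrt{1-2h^2}\le5dh$. The interval $[\frac12,1]$ with $R=2\mu_1$ then gives
\[
 \Phi(\tfrac12)\le\frac{6dh}{\arsinh\sqrt{2\mu_1}} .
\]
Here $X=3\sqrt{h^2+\mu_1}\le3\sqrt{2\mu_1}$, so concavity yields $\arsinh X\le3\arsinh\sqrt{2\mu_1}$. The left side of \eqref{eq:claim} is at most $18dh$.

This proves \eqref{eq:claim}. The inequalities $\arsinh x\ge\frac12\log(1+4x^2)$ and $1+\frac23x\ge(1+x)^{2/3}$, valid for $x\ge0$, show that $\arsinh\sqrt{(1+\nu)/6}\ge\frac13\log(2+\nu)$. Applying Lemma~\ref{lem:green} to $[t_1,t_2]$ with $R=\frac12$, and using \eqref{eq:X} and \eqref{eq:claim}, we arrive at
\[
 \log|\psi(0)|\le\Phi(t_1)\le\frac{63\,dh}{\log(2+\nu)}=\frac{819\,d}{k\log(2+\nu)} .
\]
After rescaling the polynomial and its argument, this says that every $\psi\in\Pi_d$ has maximum modulus at least $\exp(-819d/(k\log(2+\nu)))$ on $\Sigma(\tau',\theta')$. Lemma~\ref{lem:sample} and $5(4d+1)\le25d$ finish the proof.
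\end{proof}

\begin{remark}
On these systems GSOR reduces every error by a factor $\varepsilon$ within $k\lceil\log_2(1/\varepsilon)\rceil$ steps, whatever the value of $\nu$. For each sufficiently small $\varepsilon$, Theorem~\ref{thm:log} supplies a system on which every Krylov method with $\cP$ needs at least an absolute constant times $k\log(2+\nu)\log(1/\varepsilon)$ steps. This matches \eqref{eq:upper}. We have not tried to optimize the constants.
\end{remark}

\subsection{Saddle-point systems from contractions}

Given $\nu>0$, we now fix
\[
 \omega=\frac1{1+\nu},\qquad \beta=1-\omega=\frac{\nu}{1+\nu}.
\]
The next lemma builds a GSOR iteration from any matrix $Z$ with $\|Z\|^2\le\beta$.

\begin{lemma}\label{lem:Z}
Assume \eqref{eq:examples}, and let $B=I-Z$ and $Z^TZ+C^TC=\beta I$. If $\chi$ is a polynomial with $\chi(Z)=0$, then $\chi(\cT)^2\,\cT=0$.
\end{lemma}

\begin{proof}
The range of $\cT$ lies in the subspace $z=Cx$. On that subspace, \eqref{eq:step} reads
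\[
 x^+=Z^TZx-B^Ty,\qquad y^+=y+Bx^+ .
\]
Let $v=y+Zx$ and $\tilde v=y-Bx$. This change of variables is invertible because $x=v-\tilde v$. We have $x^+=Z^Tv-y$, and hence
\[
 v^+=y+x^+=Z^Tv,\qquad \tilde v^+=y=Bv+Z\tilde v .
\]
The restriction of $\cT$ is thus similar to a block triangular matrix with diagonal blocks $Z^T$ and $Z$, which $\chi^2$ annihilates.
\end{proof}

If $Z$ is nilpotent, GSOR is therefore a direct method. This is a discrete counterpart of a string with a matched damper at one end, which comes to rest in finite time \cite{CZ}. The third block plays the part of the damper.

Let $S$ be the lower shift matrix of order $L\ge3$, and let $0\le a<1$. Put $Y=(\cos\phi)S$ and $C_0=\diag(\sin\phi,\dots,\sin\phi,1)$, so that $Y^TY+C_0^TC_0=I$. Define $\cF(L,a)$ by
\[
 Z=\sqrt\beta\,(aI+Y)(I+aY)^{-1},\qquad B=I-Z,\qquad C=\sqrt{\beta(1-a^2)}\,C_0(I+aY)^{-1}.
\]
The identity $(I+aY)^T(I+aY)-(aI+Y)^T(aI+Y)=(1-a^2)(I-Y^TY)$ shows that $Z^TZ+C^TC=\beta I$. Hence $B$ is nonsingular, and the coupling strength is at most $\beta/\omega=\nu$, with equality if $a=0$. Since $Y^L=0$, this is a family of degree $L$, and
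\begin{equation}\label{eq:nil}
 (Z-a\sqrt\beta\,I)^L=0 .
\end{equation}

We write $\cF^+(L,a)$ for the family obtained by appending $L+1$ zero columns to $B$ and $C$, so that $n>m+p$. This leaves $K$ unchanged and adds a diagonal block $\beta I$ to $\cT$.

\begin{lemma}\label{lem:interval}
For $\cF(L,a)$ and all $\tau',\theta'>0$, the set $\Sigma(\tau',\theta')$ contains every number $\tau'\mu/\omega$ with
\begin{equation}\label{eq:mu}
 \mu=1+\beta-2\sqrt\beta\ \frac{2a+(1+a^2)\xi}{1+a^2+2a\xi},\qquad |\xi|\le\cos\frac\pi L .
\end{equation}
\end{lemma}

\begin{proof}
The numbers $t=\tau'\mu/\omega$ are positive and fill a nondegenerate interval. Since $\Sigma(\tau',\theta')$ is closed, we may assume that $t\ne\theta'$. By \eqref{eq:G} and Sylvester's determinant identity, $t$ is an eigenvalue of $\Lambda^{-1}K(\phi)$ exactly when the symmetric matrix
\[
 H(\phi)=\omega I-\frac{\tau'}tB^TB-\frac{\theta'}{t-\theta'}C^TC
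\]
is singular. Suppose that it is nonsingular for every $\phi$. Since $H(\pi/2)$ is a multiple of the identity, continuity implies that $H(0)$ is definite.

The symmetric part of the shift of order $L-1$ has extreme eigenvalues $\pm\cos(\pi/L)$. So there is a unit vector $v_0$ with last entry zero and $v_0^TSv_0=\xi$. At $\phi=0$, the vector $v=(I+aS)v_0$ satisfies $Cv=0$, and therefore $\|Zv\|^2=\beta\|v\|^2$. Moreover,
\[
 \|v\|^2=1+a^2+2a\xi,\qquad v^TZv=\sqrt\beta\,\bigl(2a+(1+a^2)\xi\bigr).
\]
It follows that $\|Bv\|^2=\mu\|v\|^2$ and $v^TH(0)v=0$, a contradiction.
\end{proof}

We can now show that the square root in Theorem~\ref{thm:one} is sharp for every positive coupling strength.

\begin{theorem}\label{thm:half}
Let $\nu>0$, $\beta=\nu/(1+\nu)$, and $0<q<\sqrt\beta$. There are an integer $L$ and a constant $c>0$ with the following property. For every $d\ge1$ there are a system with $n>m+p$ and coupling strength $\nu$, a matrix $P$, GSOR parameters, and an initial error $e_0\ne0$ such that
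\[
 \|\cT^j\|=\beta^j\quad\text{for all }j>2L,
\]
while every Krylov method with $\cP(\tau',\theta')$, for any $\tau',\theta'>0$, has $\|e_d\|\ge c\,q^d\|e_0\|$.
\end{theorem}

\begin{proof}
Use $\cF^+(L,0)$. Lemma~\ref{lem:Z} and \eqref{eq:nil} give the statement about $\cT^j$. By Lemma~\ref{lem:interval}, the set $\Sigma(\tau',\theta')$ contains a multiple of the interval with endpoints $1+\beta\pm2\sqrt\beta\cos(\pi/L)$. As $L\to\infty$, these endpoints tend to $(1\pm\sqrt\beta)^2$, so the factor $q_L$ that Lemma~\ref{lem:cheb} assigns to the interval tends to $\sqrt\beta$. Fix $L$ with $q_L>q$. Lemmas~\ref{lem:cheb} and~\ref{lem:sample} give
\[
 \|e_d\|\ge\frac{q_L^d}{\sqrt{(4L+1)(4Ld+1)}}\,\|e_0\|\ge c\,q^d\|e_0\|
\]
for some $c>0$ independent of $d$.
\end{proof}

\begin{remark}
With $\cF(L,0)$ in place of $\cF^+(L,0)$, the same lower bound holds although $\cT^{2L+1}=0$. Thus the term $\sqrt{|1-\omega|}$ cannot be removed from Theorem~\ref{thm:one}. For the same reason, the hypothesis of Theorem~\ref{thm:two} cannot be weakened to $\rho(\cT)^k\le\frac12$.
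\end{remark}

Our last result compares $\cP$ with $\cM$ when both are used as preconditioners.

\begin{theorem}\label{thm:exp}
Let $\nu\ge2$ and $J=\lceil\log_3(1+\nu)\rceil$. For every $d\ge1$ there are a system with $n>m+p$ and coupling strength $\nu$, a matrix $P$, and an initial error $e_0\ne0$ with the following properties. Full GMRES preconditioned by $\cM(1/(1+\nu),1,1)$ terminates within $6J+8$ steps for every right-hand side. Every Krylov method with $\cP(\tau',\theta')$, for any $\tau',\theta'>0$, has
\[
 \|e_d\|\ge\frac1{13\sqrt{(J+1)d}}\left(\frac{\nu}{\nu+2}\right)^d\|e_0\| .
\]
\end{theorem}

\begin{proof}
Take the direct sum of the families $\cF^+(3,a_j)$ with $a_j=\tanh(\frac j2\log3)$ for $j=0,\dots,J$. It has order $13(J+1)$, degree $3$, and coupling strength $\nu$. By Lemma~\ref{lem:Z} and \eqref{eq:nil}, the polynomial
\[
 t\,(t-\beta)\prod_{j=0}^J\bigl(t-a_j\sqrt\beta\bigr)^6
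\]
annihilates $\cT$ for every $\phi$. For any direct sum of members, the nonsingular matrix $\cM^{-1}\cA=I-\cT$ therefore has a minimal polynomial of degree at most $6J+8$. This proves the first assertion.

In \eqref{eq:mu} we have $|\xi|\le\frac12$, so we may write $\xi=\tanh\sigma$ with $|\sigma|\le\frac12\log3$. For $a=a_j$, the fraction in \eqref{eq:mu} equals $\tanh(j\log3+\sigma)$. As $j$ and $\sigma$ vary, it takes all values from $-\frac12$ to
\[
 \tanh\bigl((J+\tfrac12)\log3\bigr)\ge1-2\cdot3^{-2J-1}\ge1-\tfrac23\omega^2 .
\]
Since $1-\sqrt\beta\le\omega$ and $\sqrt\beta\ge\beta\ge\frac23$, the numbers $\mu$ cover
\[
 \bigl[(1-\sqrt\beta)^2+\tfrac43\omega^2,\ 1+\beta+\sqrt\beta\,\bigr]\supset\bigl[\tfrac73\omega^2,\ \tfrac73\bigr].
\]
For the last interval, Lemma~\ref{lem:cheb} has $q=(1-\omega)/(1+\omega)=\nu/(\nu+2)$. The second assertion follows from Lemmas~\ref{lem:interval} and~\ref{lem:sample}, because $13(J+1)(12d+1)\le169(J+1)d$.
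\end{proof}

\begin{remark}
For $\nu=10^4$, Theorem~\ref{thm:exp} gives a system that GMRES with $\cM$ solves in at most $62$ steps, while the relative error with any $\cP(\tau',\theta')$ still exceeds $10^{-8}$ after $40{,}000$ steps. Finite termination here depends on exactly repeated eigenvalues. Theorem~\ref{thm:log} needs no such coincidence, since it rests on a norm bound for $\cT^k$.
\end{remark}

\section{Conclusions}\label{sec:con}

With two blocks, Krylov acceleration makes the relaxation parameter $\omega$ redundant. With three blocks it does not. Measured against stationary GSOR, the worst-case price of fixing $\omega=1$ is a factor of two in the rate when $B$ and $C$ have a common null vector. In general it is of order $\log(2+\nu)$, when the speed of GSOR is measured by the number of steps needed to halve every error. Measured against GMRES with the three-parameter preconditioner, it can turn $O(\log\nu)$ steps in total into order $\nu$ steps per digit.

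These results support the choice made in \cite{HDOS} for the applications treated there, and they suggest retaining $\omega$ when the coupling is strong. They are exact-arithmetic statements for a fixed $P$, and the lower bounds use constructed systems. We have not run numerical experiments, and it remains to be seen how large the loss is on strongly coupled discretizations.

\end{document}
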